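# The price of choosing the weighting measure from the data in regression for recurrent events

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouaziz, Geffray and Lopez fit the mean of a recurrent event process by least squares, integrated in time against a measure that minimizes an estimated variance. We determine the cost of this choice when all probability measures on a compact interval are allowed. Suppose that the event count has $p\ge2$ bounded moments, and put $\rho_n=\max(n^{-2/3},n^{2/p-1})$. In their parametric and single-index models, no estimator follows the optimally weighted one, uniformly, with an error of smaller order than $(\rho_n/n)^{1/2}$. In smooth parametric models with censoring and a terminal event, cross-fitting attains this order, under a local variance bound and a quadratic separation of the optimum. For a constant uncensored rate, $\rho_n$ is also the minimax excess of the normalized mean squared error. Finally, for regular processes whose optimal measure has a positive density and atoms at both ends, the original parametric procedure is shifted by $bn^{-2/3}$, with $b$ explicit and nonrandom. The shift is nonzero already for a censored homogeneous Poisson process.

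## 1. Introduction

Records of repeated hospital admissions or insurance claims stop at death or at loss to follow-up, so their late part is less reliable than their early part. Bouaziz, Geffray and Lopez (2015), referred to as BGL, allow for this by integrating a least-squares criterion against a measure $w$ on the time axis. Each $w$ gives an asymptotically normal estimator $\hat\theta(w)$. Let $J(w)$ be the trace of its asymptotic covariance matrix.

The distinctive proposal of BGL is to use a minimizer $\hat w$ of an estimate of $J$. Their Section 3.4 concludes that
$$\hat\theta(\hat w)=\theta_0+P_n\Psi_0+o_P(n^{-1/2}),\tag{1.1}$$
where $P_n$ is the empirical measure and $\Psi_0$ is the influence function for the best measure $w_0$. To first order, the choice is therefore free.

Minimizing an estimated variance has also been proposed by Rubin and van der Laan (2008) and, with cross-fitting, by Young and Shah (2024). Arai, Otsu and Xu (2024) use monotone estimated weights in linear regression. These works give first-order guarantees.

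For finitely many moment conditions, Altonji and Segal (1996) showed that estimated weights create a bias, and suggested sample splitting. Newey and Smith (2004) computed such biases at order $1/n$. Second-order expansions for kernel-estimated weights are due to Carroll and Härdle (1989) and Linton (1996). The closest lower bounds are those of Golubev and Härdle (2000) and Dalalyan, Golubev and Tsybakov (2006). They relate the second-order risk in partially linear and shift models to a nonparametric estimation problem. We know of no corresponding lower bound or limit theorem for the choice of a measure.

In this paper we find how far the remainder in (1.1) can be reduced. Under the assumptions of Section 2, for the parametric model and counts with six moments, the answer is as follows.

| Procedure | Remainder |
|---|---|
| $w_0$ known | $O_P(n^{-1})$ |
| Best data-driven procedure | minimax order $n^{-5/6}$ |
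| Procedure of BGL | $O_P(n^{-2/3})$, and in general no smaller |

With $2\le p<6$ moments the minimax order becomes $n^{1/p-1}$. At $p=2$, no estimator satisfies (1.1) uniformly. Han and Wellner (2019) found a similar competition between an entropy rate and a moment rate for least squares. Here it constrains every procedure. Our limit theorem uses the level-set approach to monotone estimation (Groeneboom, 1985) and the cube-root asymptotics of Kim and Pollard (1990).

Section 2 describes the model and the procedures. Section 3 contains the results, and Section 4 works out an example. Technical proofs are in Section 6.

## 2. Model assumptions and methodology

### 2.1 The recurrent event model

Let $N^*$ count the events that occur up to a terminal time $D$. Let $C$ be a censoring time with survival function $\bar G=1-G$, and let $Z$ be a covariate. We observe $n$ independent copies of
$$O=(Z,T,\delta,N),\qquad T=D\wedge C,\quad \delta=I(D\le C),\quad N=N^*(\cdot\wedge C).$$
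We work on $[0,1]$ and fix $\tau_0\in(0,1)$. The class $\mathcal W$ consists of all probability measures on $[\tau_0,1]$.

Model 1 of BGL is
$$E[N^*(t)\mid Z]=\mu(t,Z;\theta_0)=\int_0^t\lambda(s,Z;\theta_0)\,ds,$$
where $\lambda$ is known and $\theta_0$ lies in a compact convex set $\Theta\subset\mathbb R^d$. In their Model 2, the mean is an unknown function of $t$ and $\theta_0'Z$. We use Model 1 unless stated otherwise.

A dot denotes the gradient in $\theta$, and an omitted parameter equals $\theta_0$. The norm $\|\cdot\|$ is that of $L^2[0,1]$. Fix $p\ge2$ and a constant $A$.

**Assumption 1.** The function $\lambda$ and its first three derivatives in $\theta$ are bounded by $A$ and are $A$-Lipschitz in $t$. The distance from $\theta_0$ to $\partial\Theta$ is at least $1/A$, and
$$E\{\mu(t,Z;\theta)-\mu(t,Z)\}^2\ge|\theta-\theta_0|^2/A\qquad(\theta\in\Theta,\ \tau_0\le t\le1).$$
The variable $C$ is independent of $(N^*,D,Z)$, the function $G$ is continuous, and $P(T\ge1)\ge1/A$.

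**Assumption 2.** $EN^*(1)^p\le A$, and $E(\int_0^1g\,dN^*)^2\le A\|g\|^2$ for every $g$.

The *constant rate model* is the special case with $\mu(t,z;\theta)=\theta t$, $\Theta=[0,3]$ and $T>1$ almost surely.

### 2.2 Estimation procedures

Put $Y(t)=\int_0^t dN/\bar G$. Let $\hat Y$ be the same process with $\bar G(s)$ replaced by $1-\hat G(s-)$, where $\hat G$ is the Kaplan–Meier estimator. Then $\hat\theta(w)$ minimizes
$$\int P_n\{\hat Y(t)-\mu(t,Z;\theta)\}^2\,dw(t).$$
With $\bar H(s)=P(T\ge s)$, define
$$M^C(t)=(1-\delta)I(T\le t)-\int_0^{t\wedge T}\frac{dG}{\bar G},\qquad \eta_t=\int_0^t\frac{dM^C}{\bar H},$$
$$\psi_t=\dot\mu(t,Z)\{Y(t)-\mu(t,Z)\}+\int_0^t\eta_s\,E[\dot\mu(t,Z)\lambda(s,Z)]\,ds.$$

We encode a measure by its tail function $a_w(s)=w([s,1])$. We write $\psi(g)=\int_0^1g\,d\psi$, so that $\psi(a_w)=\int\psi_t\,dw(t)$. Set
$$\Sigma_w=\int E[\dot\mu(t,Z)^{\otimes2}]\,dw(t),\quad \Delta_w=\operatorname{Var}\psi(a_w),\quad \Psi_w=\Sigma_w^{-1}\psi(a_w),\quad J(w)=\operatorname{tr}(\Sigma_w^{-2}\Delta_w).$$
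Let $J(w,\theta)$ be obtained by putting $\theta$ in place of $\theta_0$ in $\psi$ and $\Sigma_w$.

Following Section 3.5 of BGL, we define $\hat J(w,\theta)$ by replacing $G$ with $\hat G$, and replacing $\bar H$, expectations and the covariance matrix with their empirical versions. Put $\hat J(w)=\hat J(w,\hat\theta(w))$. Let $\hat w$ be any measurable choice that minimizes $\hat J$ over $\mathcal W$ to within $1/n$.

**Assumption 3.** Some $w_0\in\mathcal W$ satisfies $J(w)-J(w_0)\ge\|a_w-a_{w_0}\|^2/A$ for all $w\in\mathcal W$.

For scalar $\theta$ this follows from a nondegeneracy condition (Lemma 5). We write $a_0,\Sigma_0,\Psi_0,J_0$ for the values at $w_0$, and $h=a_w-a_0$. Let $\mathcal P_p$ be the class of laws satisfying Assumptions 1–3.

For the cross-fitted estimator, split the sample into parts of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. With subscripts showing which part is used, put
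$$\check\theta=\frac{n_1}{n}\hat\theta_1(\hat w_2)+\frac{n_2}{n}\hat\theta_2(\hat w_1).$$

## 3. Asymptotic results

Throughout,
$$\rho_n=\max(n^{-2/3},n^{2/p-1}),\qquad \epsilon_n=n^{-1/2}+n^{2/p-1}\le2\rho_n^{1/2}.$$
In bounds, $c$ and $C$ denote positive constants that may change from line to line.

### 3.1 The main lemma

Write
$$\beta_n(w)=\hat\theta(w)-\hat\theta(w_0),\qquad \Omega_n(w)=(P_n-P)\{\psi(a_w)^{\otimes2}-\psi(a_0)^{\otimes2}\}.$$

**Lemma 1.** *The following hold uniformly in $P\in\mathcal P_p$ and $w\in\mathcal W$.*

*(1) We have $\hat\theta(w)-\theta_0=P_n\Psi_w+O_P(n^{-1})$ and*
$$\beta_n(w)=\Sigma_0^{-1}P_n\psi(h)+O_P(n^{-1/2})(\|h\|+n^{-1/2}).$$

*(2) There are nonnegative variables $R_1,R_2$, not depending on $w$, such that $ER_1+ER_2^2\le C\rho_n$ and*
$$|P_n\psi(h)|+\sup_y|(P_n-P)\psi(h)\psi_y'|\le R_1+R_2\|h\|.$$

*(3) For some vectors $e_n(w)=O_P(1)$,*
$$\hat J(w)-\hat J(w_0)=J(w)-J_0+\operatorname{tr}\{\Sigma_w^{-2}\Omega_n(w)\}+2e_n(w)'\beta_n(w)+O_P(\epsilon_n)(\|h\|+n^{-1/2}).$$
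*For each fixed $P$, $\sup_w|e_n(w)-e_0|=o_P(1)$, where $e_0=\frac12\nabla_\theta J(w_0,\theta_0)$.*

The proof is in Section 6.2.

### 3.2 Lower bounds for all procedures

**Theorem 2.** *Consider the constant rate model, with $A$ large enough in terms of $p$ and $\tau_0$. There is $c>0$ such that, for all large $n$, every data-driven measure $\tilde w\in\mathcal W$ and every estimator $\tilde\theta$ satisfy*
$$\sup_{P\in\mathcal P_p}P\{J(\tilde w)-J_0\ge c\rho_n\}\ge c,\tag{3.1}$$
$$\sup_{P\in\mathcal P_p}P\{|\tilde\theta-\theta_0-P_n\Psi_0|\ge c(\rho_n/n)^{1/2}\}\ge c,\tag{3.2}$$
$$\sup_{P\in\mathcal P_p}\{nE(\tilde\theta-\theta_0)^2-J_0\}\ge c\rho_n.\tag{3.3}$$
*Bounds (3.1) and (3.2) also hold in Model 2, over uncensored laws with two uniform covariates and a linear link that satisfy Assumptions 2 and 3. There $\Psi_w$ is the influence function in Section 3.3 of BGL, and $J(w)=E\Psi_w^2$.*

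**Proof.** Write $\theta$ for the true rate, and put $M(t)=N(t)-\theta t$. Then
$$\Psi_w=\int\alpha_w\,dM,\qquad \alpha_w(s)=\frac{\int_{[s,1]}t\,dw(t)}{\int t^2\,dw(t)}.\tag{3.4}$$
The functions $\alpha_w$ are exactly the nonnegative, nonincreasing, left-continuous functions that have integral one and are constant on $[0,\tau_0]$.

In each law below, $[0,1]$ is cut into intervals, the first of which contains $[0,\tau_0]$. On each interval the process is Poisson with a constant random intensity of mean $\theta\in[1,2]$. Different intervals are independent.

On an interval $I$, put $v=\operatorname{Var}N(I)/|I|$. The step function $v$ will be bounded and nondecreasing. Conditioning on the counts gives $E[\int\alpha\,dM\int v^{-1}dM]=\int\alpha$. Hence
$$J_0=\Big(\int v^{-1}\Big)^{-1},\quad \alpha_{w_0}=J_0/v,\quad J(w)-J_0=E(\Psi_w-\Psi_0)^2\ge\|\alpha_w-\alpha_{w_0}\|^2.\tag{3.5}$$
Also $\operatorname{Var}\int g\,dN\le(\max v)\|g\|^2$, and Lemma 5 gives Assumption 3. To show that a law belongs to $\mathcal P_p$, it therefore remains to bound $EN(1)^p$.

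We give $\theta$ the prior density $\varpi(\theta)=2\sin^2(\pi\theta)$ on $[1,2]$. Steps 1 and 2 are valid even if $\theta$ is revealed.

*Step 1: (3.1) and (3.2) for $p\ge6$.* Let $k=\lceil Kn^{1/3}\rceil$, with $K$ a large constant. Cut $(\tau_0,1]$ into intervals $I_1,\dots,I_k$ of equal length $\ell$. Draw $\omega$ uniformly from $\{0,1\}^k$, and put $\phi_j=1+(j+\omega_j)/k$.

The intensity is $\theta$ on $[0,\tau_0]$. On $I_j$ it is $\theta$ times a gamma variable with mean one and variance $\phi_j/\ell$. Thus $v=\theta+\theta^2\phi_j$ on $I_j$.

The count $N(I_j)$ is negative binomial. Equivalently, it is compound Poisson with Lévy masses
$$\frac{\ell}{\phi_jm}\Big(\frac{\theta\phi_j}{1+\theta\phi_j}\Big)^m,\qquad m\ge1.$$
The ratio in parentheses lies in $[1/2,6/7]$, so every moment of $N(1)$ is uniformly bounded.

Now change $\omega_j$. The squared Hellinger distance between the two laws of one subject is at most the sum of the squared changes in the square roots of these masses. This is at most $C\ell/k^2$. For $n$ subjects the distance is at most $C/K^3$.

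Given $\theta$, the pairs formed by $\omega_j$ and the data in $I_j$ are independent. The posterior law of $\omega$ is therefore a product. Moreover,
$$P_n\int v^{-1}dM=D_0+\sum_j\omega_jD_j,$$
where the $D_j$ depend only on $\theta$ and the data. For $j\ge1$, $D_j$ equals $P_nM(I_j)$ times a number of exact order $1/k$. It is asymptotically normal, with standard deviation of order $1/n$.

Call $j$ *undecided* if $|D_j|\ge c/n$ and the posterior probability of $\omega_j=1$ lies in $[1/4,3/4]$. For large $K$ and small $c$, each $j$ is undecided with probability at least $1/2$. With probability tending to one, there are then at least $k/4$ undecided indices. Under the prior we also have $J_0=\bar J+O_P(k^{-3/2})$, where $\bar J=1/E_\omega\int v^{-1}$.

Given the data, at least one of the two values of $\omega_j$ makes
$$\int_{I_j}(\alpha_{\tilde w}-\bar J/v)^2\ge ck^{-3}.$$
By posterior independence, $\|\alpha_{\tilde w}-\bar J/v\|^2\ge ck^{-2}$ with probability tending to one. Together with (3.5), this proves (3.1).

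For (3.2), recall the Kolmogorov–Rogozin inequality. If $\mathcal Q(X,r)=\sup_xP(x\le X\le x+r)$, then independent variables satisfy
$$\mathcal Q\Big(\sum X_j,r\Big)\le C\Big\{\sum_j(1-\mathcal Q(X_j,r))\Big\}^{-1/2}.$$
Apply this to the posterior. Every interval of length $c/(2n)$ contains $\sum\omega_jD_j$ with probability at most $Ck^{-1/2}$. Every interval of length $c'k^{1/2}/n$ thus has probability at most $1/2$, if $c'$ is small. This length is of order $n^{-5/6}$. Replacing $J_0$ by $\bar J$ changes $P_n\Psi_0$ by only $O_P(n^{-1})$, and (3.2) follows.

*Step 2: (3.1) and (3.2) for $2\le p<6$.* Put $B=n^{1/p}$ and $\ell=\rho_n/K=B^2/(Kn)$. Take $K$ large, so that $\ell\le\min(1/2,1-\tau_0)$. Let $I=(1-\ell,1]$.

Under $P^{(0)}$ the process is Poisson with rate $\theta$. Under $P^{(1)}$ its intensity on $I$ is changed to
$$\theta+\Big(\varepsilon-\frac1{2n}\Big)\frac B\ell,\qquad \varepsilon\sim\text{Bernoulli}\Big(\frac1{2n}\Big).$$
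This is at least $1/2$ for large $n$, and $EN(1)^p\le C(1+B^p/n)\le C$.

On $I$ we have $\theta+K/4\le v\le\theta+K/2$. By (3.5), for large $K$ the optimal function takes a value $\alpha^{(1)}\le2/3$ on $I$. Under $P^{(0)}$ the optimal function is identically one.

Let $Q$ be the law of the sample under $P^{(1)}$, given that all $n$ Bernoulli variables vanish. For the sample laws,
$$P^{(1)}\ge Q/2,\qquad Q(\mathcal E)\le e^{K/8}P^{(0)}(\mathcal E)^{1/2}\quad\text{for every event }\mathcal E.\tag{3.6}$$
The second inequality is Cauchy–Schwarz, since the Poisson likelihood ratio has second moment $e^{K/(4\theta)}$. Both inequalities persist after averaging over $\theta$. The two optimal functions are at distance at least $\sqrt\ell/3$, so (3.5) and (3.6) give (3.1).

Let $T^{(i)}$ be the statistic $\theta+P_n\Psi_0$ formed with the optimal measure of $P^{(i)}$. Then
$$T^{(0)}-T^{(1)}=(1-\alpha^{(1)})\,P_n\Big\{N(I)-\frac{\ell}{1-\ell}N(1-\ell)\Big\}.$$
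Put $r=B/n=(\rho_n/n)^{1/2}$. Under $Q$, the average on the right has mean $-r/2$ and variance at most $4r^2/K$. For large $K$, it follows that $Q(|T^{(0)}-T^{(1)}|\ge r/12)\ge3/4$. By (3.6), at least one of the inequalities
$$P^{(0)}(|\tilde\theta-T^{(0)}|\ge r/24)\ge e^{-K/4}/16,\qquad P^{(1)}(|\tilde\theta-T^{(1)}|\ge r/24)\ge1/4\tag{3.7}$$
holds, with probabilities averaged over $\theta$. This proves (3.2). The asymmetric comparison follows an idea of Brown and Low (1996).

*Step 3: the mean squared error.* Projection on $[1,2]$ does not increase the risk, so we may assume that $\tilde\theta$ is bounded. In any of the families above, let $S$ be the score for $\theta$ from one subject, with $\omega$ held fixed. Put
$$R=\tilde\theta-\theta-P_n\Psi_0,\qquad u=\Psi_0-J_0S.$$
Since $E\Psi_0S=1$, we have $\partial_\theta E_\theta R=nE_\theta[R\,P_nS]$. Hence
$$nE_\theta(\tilde\theta-\theta)^2-J_0=nE_\theta R^2+2J_0\,\partial_\theta E_\theta R+2nE_\theta[R\,P_nu].$$

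Average over the prior, and integrate the middle term by parts, as in the van Trees inequality (Gill and Levit, 1995). The functions $J_0$ and $\partial_\theta J_0$ are bounded, and $\int\varpi'^2/\varpi<\infty$. If $x^2$ is the prior average of $nE_\theta R^2$, the average excess risk is at least
$$x^2-Cxn^{-1/2}-2x\sup_\theta(E_\theta u^2)^{1/2}.\tag{3.8}$$

In Step 1, and under $P^{(0)}$, the score is $\int v^{-1}dM$, so $u=0$. In Step 1, and in the first case of (3.7), we also have $x^2\ge c\rho_n$. Then (3.8) gives (3.3).

In the second case of (3.7), $x^2\ge K\ell/2304$. Here $u$ involves only the data in $I$. The score from those data has variance at most $2\ell$, because this is true even when $\varepsilon$ is observed. Also $\operatorname{Var}(M(I)/v)\le\ell$ and $J_0\le4$. Thus $(Eu^2)^{1/2}\le10\sqrt\ell\le x/4$ for large $K$, and (3.8) again gives (3.3).

*Step 4: Model 2.* Let $Z=(U,X)$ be uniform on $[1,2]\times[-\sqrt3,\sqrt3]$, and let $\theta_0=(1,0)'$. Given $Z$, use the processes above with rate $U$. The link is $(t,u)\mapsto tu$, and the influence function of the free coordinate is
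$$\Psi_w=X\int\alpha_w(t)\,\{dN(t)-U\,dt\}.$$
Formula (3.5) holds with $v$ averaged over $U$. Assumption 3 follows from (6.1) below.

Step 1 applies conditionally on the covariates, with $P_n[XM(I_j)]$ in place of $P_nM(I_j)$. In Step 2, (3.6) and the separation of the optimal functions still hold. Under $Q$, the difference $T^{(0)}-T^{(1)}$ is now centred and asymptotically normal, with variance at least $c\ell/n$. Its absolute value exceeds $c'(\ell/n)^{1/2}$ with probability at least $3/4$, and (3.2) follows as before. ∎

### 3.3 Attaining the bounds

**Theorem 3.** *In Model 1, uniformly over $\mathcal P_p$,*
$$J(\hat w)-J_0=O_P(\rho_n),\qquad \check\theta=\theta_0+P_n\Psi_0+O_P\big((\rho_n/n)^{1/2}\big).$$
*If $p\ge6$, then also $\hat\theta(\hat w)=\theta_0+P_n\Psi_0+O_P(n^{-2/3})$.*

*In the constant rate model, with least squares taken over the real line,*
$$\sup_{P\in\mathcal P_p}\{nE(\check\theta-\theta_0)^2-J_0\}\le C\rho_n.$$

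**Proof.** We have $\Omega_n(w)=(P_n-P)\{\psi(h)\psi(a_w)'+\psi(a_0)\psi(h)'\}$, and each $\psi(a_w)$ is an average of the $\psi_y$. Lemma 1 therefore gives, uniformly in $w$,
$$|\beta_n(w)|+|\Omega_n(w)|+|\hat J(w)-\hat J(w_0)-J(w)+J_0|\le O_P(\rho_n)+O_P(\rho_n^{1/2})\|h\|.\tag{3.9}$$
Take $w=\hat w$ and use Assumption 3. This yields $\|a_{\hat w}-a_0\|^2=O_P(\rho_n)$, and then $J(\hat w)-J_0=O_P(\rho_n)$ and $\beta_n(\hat w)=O_P(\rho_n)$. The assertions about $\hat w$ and $\hat\theta(\hat w)$ follow.

Assumption 2 and (6.2) give $E|\Psi_w-\Psi_0|^2\le C\|h\|^2$. Conditionally on the second part of the sample, the average of $\Psi_{\hat w_2}-\Psi_0$ over the first part is centred. Its second moment is at most $C\|a_{\hat w_2}-a_0\|^2/n$. The same holds with the parts exchanged. Lemma 1(1) now gives the expansion of $\check\theta$.

In the constant rate model, $\hat J(w)=P_n\Psi_w^2-(P_n\Psi_w)^2$. The supremum of the last term has expectation at most $C/n$, by (6.3). The proof of Lemma 1(2) applies with $M$ and $\tau_0\alpha_w$ in place of $\psi$ and $a_w$. By (6.1),
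$$|(P_n-P)(\Psi_w^2-\Psi_0^2)|\le C(R_1+R_2\|h\|).$$
Assumption 3 then gives $E\{J(\hat w)-J_0\}\le C\rho_n$.

In this model $\hat\theta(w)-\theta_0=P_n\Psi_w$ exactly. Put $R=\check\theta-\theta_0-P_n\Psi_0$. The conditioning used above gives $nER^2\le C\rho_n$, and also
$$2nE[R\,P_n\Psi_0]=2\sum_{i=1}^2\frac{n_{3-i}}n\,E\,P\{(\Psi_{\hat w_i}-\Psi_0)\Psi_0\}\le\max_iE\{J(\hat w_i)-J_0\}.$$
These two bounds prove the last assertion. ∎

### 3.4 The effect of using the same sample twice

By Theorems 2 and 3, $\hat w$ is a rate-optimal choice of measure. We now show that applying it to the sample that produced it has a larger cost. The law $P$ is fixed in this section.

**Assumption 4.** (a) The measure $w_0$ has atoms at $\tau_0$ and $1$. Between them it has a density $f$ that is continuous and positive on $[\tau_0,1]$.

(b) The process $N$ has unit jumps. Its second factorial moment measure has a bounded density, and so does the measure $E[\{1+N(1)\}^7dN(t)]$.

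Put $\chi_t=\Sigma_0^{-1}\dot\mu(t,Z)/\bar G(t)$. For $e\in\mathbb R^d$, define bounded densities by
$$q(t)dt=E[|\chi_t|^2dN(t)],\qquad \sigma_e^2(t)dt=E[\{\chi_t'(\Psi_0+e)\}^2dN(t)],$$
$$\gamma_e(t)dt=E[\chi_t\chi_t'(\Psi_0+e)\,dN(t)].$$
The function $q(t)=\bar G(t)E[|\chi_t|^2\lambda(t,Z)]$ is continuous. For a standard two-sided Brownian motion $W$, put
$$\kappa=\tfrac43E\max_y\{W(y)-y^2/2\}\approx1.328.$$
The numerical value follows from Janson, Louchard and Martin-Löf (2010).

**Theorem 4.** *In Model 1, under Assumptions 1–4 with $p=6$,*
$$\hat\theta(\hat w)=\theta_0+P_n\Psi_0+b\,n^{-2/3}+o_P(n^{-2/3}),\qquad b=-\kappa\int_{\tau_0}^1\gamma_{e_0}\Big(\frac{f^2}{q\,\sigma_{e_0}^2}\Big)^{1/3}dt.$$
*The integrand is taken to be zero where $\sigma_{e_0}=0$.*

**Proof.** We add a multiple of $\beta_n$ to the selection criterion, find the limit of its minimum, and differentiate that limit.

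*Step 1: the population criterion.* On $L^2$, the matrix $\Sigma_w$ is a bounded linear function of $a_w$, and $\Delta_w$ is a bounded quadratic function of $a_w$. Hence $J$ has a second-order expansion at $a_0$, with error $O(\|h\|^3)$.

Let $g\in C^1[\tau_0,1]$. By Assumption 4(a), $a_0+\varepsilon gI_{(\tau_0,1]}$ is an admissible tail function for small $\varepsilon$ of either sign. By density, the linear term of the expansion vanishes on $L^2[\tau_0,1]$. By Assumption 3, the quadratic term $\mathcal H$ satisfies $\mathcal H(g)\ge\|g\|^2/A$ on that space.

The form $\mathcal H(h)$ equals $E|\Sigma_0^{-1}\psi(h)|^2$ plus a form of finite rank. Expand the square using (6.2). The diagonal of the double sum over events gives $\int qh^2$. The other terms have bounded kernels, by Assumption 4(b). Thus
$$J(w)-J_0=\mathcal H(h)+O(\|h\|^3),\qquad \mathcal H(h)=\int qh^2+\langle h,\mathcal Kh\rangle,$$
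with $\mathcal K$ compact and self-adjoint. Testing on normalized indicators of shrinking intervals shows that $q\ge1/A$ on $[\tau_0,1]$.

*Step 2: the perturbed criterion.* For fixed $e$, put
$$\Gamma_e(w)=\hat J(w)-\hat J(w_0)+2(e-e_0)'\beta_n(w).$$
By (3.9) and Assumption 3, all $w$ with $\Gamma_e(w)\le1/n$ satisfy $\|h\|=O_P(n^{-1/3})$.

Let $\mathbb Z_e$ be the lower semicontinuous version of
$$x\mapsto(P_n-P)\{(\Psi_0+e)'\Sigma_0^{-1}\psi_x\}.$$
Almost surely no two subjects have a common event time. Passing to this version therefore changes the process by at most $C\max_i\{1+N_i(1)\}/n=o_P(n^{-2/3})$. Define
$$F_e(w)=\int qh^2+2\int\mathbb Z_e\,d(w-w_0).$$

Apply Lemma 1. On sets where $\|h\|=O(n^{-1/3})$, both $\Omega_n$ and $\beta_n$ are $O_P(n^{-2/3})$. We may thus replace $\Sigma_w$ and $e_n(w)$ by $\Sigma_0$ and $e_0$. Lemma 6 removes the part of $\Omega_n$ that is quadratic in $h$. Uniformly on such sets, we obtain
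$$\Gamma_e(w)=F_e(w)+\langle h,\mathcal Kh\rangle+o_P(n^{-2/3}).\tag{3.10}$$

*Step 3: its minimum.* Lemma 7 provides a minimizer $w_e$ of $F_e$. With $h_e=a_{w_e}-a_0$, it gives
$$F_e(w)+\langle h,\mathcal Kh\rangle\ge F_e(w_e)+\mathcal H(h-h_e)+\langle2h-h_e,\mathcal Kh_e\rangle.$$
It also gives $\|h_e\|=O_P(n^{-1/3})$ and $\|\mathcal Kh_e\|=o_P(n^{-1/3})$. Use (3.10) at a near-minimizer of $\Gamma_e$ for the lower bound, and at $w_e$ for the upper bound. Since $\mathcal H\ge0$, this shows that $\inf\Gamma_e=F_e(w_e)+o_P(n^{-2/3})$. By Lemma 7,
$$n^{2/3}\inf\Gamma_e\ \xrightarrow{P}\ \mathcal V(e):=-\frac{3\kappa}2\int_{\tau_0}^1(\sigma_e^4f^2/q)^{1/3}dt.\tag{3.11}$$

*Step 4: differentiation.* The definition of $\hat w$ gives
$$\inf\Gamma_e\le\inf\Gamma_{e_0}+n^{-1}+2(e-e_0)'\beta_n(\hat w).$$
Hence, for every $e$,
$$2(e-e_0)'n^{2/3}\beta_n(\hat w)\ge\mathcal V(e)-\mathcal V(e_0)-o_P(1).$$
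We have $\nabla_e\sigma_e^2=2\gamma_e$ and $|\gamma_e|\le q^{1/2}\sigma_e$. So $\mathcal V$ is differentiable, with $\nabla\mathcal V(e_0)=2b$. Let $e$ approach $e_0$ from both sides along each coordinate axis. It follows that $n^{2/3}\beta_n(\hat w)\to b$ in probability. Lemma 1(1) completes the proof. ∎

## 4. An example

Let $N^*$ be a Poisson process of rate $\theta_0>0$, with no terminal event in $[0,1]$, and let $\mu(t;\theta)=\theta t$. Suppose that $G$ has a continuous positive density $g$ on $[0,1]$ and that $\bar G(1)>0$. Assumptions 1, 2 and 4(b) hold for suitable $\Theta$ and $A$, and Lemma 5 gives Assumption 3.

Here $\eta_t=1-I(C>t)/\bar G(t)$. With $\alpha_w$ as in (3.4),
$$\Psi_w=\int_0^1\frac{\alpha_w(t)}{\bar G(t)}\{dN(t)-\theta_0I(C\ge t)dt\},\qquad J(w)=\theta_0\int_0^1\frac{\alpha_w^2}{\bar G}.$$
Let $\tilde G$ equal $\bar G$ on $(\tau_0,1]$. On $[0,\tau_0]$, let it equal the harmonic mean of $\bar G$ over that interval. Put $m=\int_0^1\tilde G$. Cauchy–Schwarz shows that $\alpha_{w_0}=\tilde G/m$. Thus $w_0$ has atoms at both endpoints and a density proportional to $g(t)/t$. This is Assumption 4(a).

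Changing $\theta$ in the influence function adds a function of $C$, and $E[\Psi_0\mid C]=0$. Hence $e_0=0$. Adding an event at $t\in(\tau_0,1)$ increases $\Psi_0$ by $1/m$. Put $V(t)=E[\Psi_0^2\mid C\ge t]$. The Mecke formula for Poisson processes gives
$$q=\theta_0\bar G\chi_t^2,\qquad \gamma_0=q/m,\qquad \sigma_0^2=q(m^{-2}+V).$$
Since $\chi_tf=g/(m\bar G)$, we obtain
$$b=-\frac\kappa m\int_{\tau_0}^1\left[\frac{\theta_0\,g(t)^2}{\bar G(t)\{1+m^2V(t)\}}\right]^{1/3}dt<0.$$

The sign has a simple interpretation. A period with many events by chance also looks variable, and the rule gives it less weight. The resulting shift is of order $n^{-1/6}$ standard errors. After cross-fitting, the whole remainder is $O_P(n^{-1/3})$ standard errors.

## 5. Conclusion

Under our assumptions, choosing among all measures on an interval has minimax cost $\rho_n$ in asymptotic variance. The order of this cost stops improving at six moments of the event count. The selection rule of BGL attains it. Their final estimator can nevertheless have a remainder of exact order $n^{-2/3}$, where cross-fitting gives the minimax order $n^{-5/6}$.

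The upper bounds and the limit theorem concern the parametric model. For the single-index model we have proved only the lower bounds (3.1) and (3.2), and estimating the link may add larger terms. The matching bounds on the mean squared error concern the constant rate model. Our lower bounds and limit theorem make no assertion about a fixed finite family of measures, such as the one in the simulations of BGL.

## 6. Appendix

### 6.1 Discussion of the assumptions

**Lemma 5.** *Let $d=1$, and let Assumptions 1 and 2 hold. Suppose that $\operatorname{Var}(\int g\,dN^*\mid Z)\ge c\|g\|^2$ for all $g$. Suppose also that $\inf_{t\in[\tau_0,1]}|\dot\mu(t,Z)|\ge c$ with probability at least $c$. Then Assumption 3 holds after enlarging $A$.*

The variance condition holds when $\lambda\ge c$ and $N^*$ is conditionally Poisson given a random intensity and $D$. The intensity and $D$ may be arbitrarily dependent.

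**Proof.** The set $\{a_w\}$ is compact in $L^2$ and $J$ is continuous on it, so a minimizer $w_0$ exists. The measures $w/\Sigma_w$ form a convex set, and hence so do the $\Psi_w$. It follows that $J(w)-J_0\ge E(\Psi_w-\Psi_0)^2$.

For a signed measure $\nu$ on $[\tau_0,1]$, write $a_\nu(s)=\nu([s,1])$. If $g$ is Lipschitz, then
$$a_{g\nu}(s)=g(s)a_\nu(s)+\int_s^1g'a_\nu.$$
Suppose that $|g|\ge c$ on $[\tau_0,1]$. Applying this identity to $g$ and to a Lipschitz extension of $1/g$ gives $\|a_{g\nu}\|\asymp\|a_\nu\|$.

Take $\nu=w/\Sigma_w-w_0/\Sigma_0$. Then $a_\nu=h/\Sigma_w+(\Sigma_w^{-1}-\Sigma_0^{-1})a_0$. On $[0,\tau_0]$ this equals $\Sigma_w^{-1}-\Sigma_0^{-1}$. Also $|\Sigma_w-\Sigma_0|\le C\|h\|$. Hence $\|a_\nu\|\asymp\|h\|$. For $\dot\mu=t$ this shows in particular that
$$\|\alpha_w-\alpha_{w_0}\|\asymp\|h\|.\tag{6.1}$$

Finally, the conditional expectation of $\Psi_w-\Psi_0$ given $(N^*,D,Z)$ is $\int a_{\dot\mu\nu}\,d(N^*-\mu)$. Its second moment is at least $c\|h\|^2$. ∎

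### 6.2 Proof of Lemma 1

Part (1) refines an expansion of BGL. We prove it directly, because their Assumption 4 asks for Hölder paths, which excludes jumps.

Put $d\Lambda=dN+\{1+N(1)\}dt$ and $L=\Lambda([0,1])$. Differentiating the definition of $\psi$ gives
$$d\psi_t=\frac{\dot\mu(t,Z)}{\bar G(t)}dN(t)+r_t\,dt,\qquad |r_t|\le CL.\tag{6.2}$$
Thus $|d\psi|\le C\,d\Lambda$. By Assumption 2, $EL^p\le C$ and $E(\int|g|\,d\Lambda)^2\le C\|g\|^2$.

We use two maximal inequalities. A family of functions that is monotone in a real index has nested subgraphs, so its uniform covering numbers are polynomial. By Jordan decomposition, the same is true of processes of bounded variation and of their products.

Let $\bar U$ and $\bar V$ bound the supremum plus the total variation of processes $U$ and $V$. Theorem 2.14.1 of van der Vaart and Wellner (1996) gives
$$E\sup_{x,y}|(P_n-P)U_xV_y|^2\le Cn^{-1}E(\bar U\bar V)^2.\tag{6.3}$$
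If $\bar U,\bar V\le CL$, truncation at $L=n^{1/p}$ shows that this supremum, without the square, is $O_P(\epsilon_n)$.

The second inequality concerns kernels with polynomial uniform covering numbers and envelope $\bar F$. The degenerate part of the associated second-order $U$-process has expected supremum at most $Cn^{-1}(E\bar F^2)^{1/2}$ (Nolan and Pollard, 1987).

*Part (1).* Let $\bar H_n$ be the empirical version of $\bar H$. There are almost surely no tied censoring times. Uniformly on $[0,1]$, therefore,
$$\log\frac{\bar G(t)}{1-\hat G(t)}=\int_0^t\frac{dP_nM^C}{\bar H_n}+O_P(n^{-1}).$$
The integral differs from $P_n\eta_t$ by a martingale with predictable variation $O_P(n^{-2})$. Lenglart's inequality gives $\bar G/(1-\hat G)-1=P_n\eta+O_P(n^{-1})$ uniformly. Hence
$$P_n[\dot\mu(t,Z)(\hat Y-Y)(t)]=n^{-2}\sum_{i,j}\dot\mu(t,Z_i)\int_0^t\eta_{s-}(O_j)\,dY_i(s)+O_P(n^{-1}).$$
The kernel has variation at most $CL(O_i)$ in $t$. Its projection on $O_i$ is zero, and its projection on $O_j$ is the second term of $\psi_t$. The diagonal and degenerate parts are uniformly $O_P(n^{-1})$. Therefore
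$$P_n[\dot\mu(t,Z)\{\hat Y(t)-\mu(t,Z)\}]=P_n\psi_t+O_P(n^{-1}).$$

At each fixed $\theta$, consider the part of the least-squares criterion that depends on $\theta$, together with its first two derivatives. By (6.3), these are within $O_P(n^{-1/2})$ of their population values, uniformly in $w$. They are Lipschitz in $\theta$, with constants $O_P(1)$. Assumption 1 now gives uniform consistency and $\Sigma_w\succeq A^{-1}I$. A Taylor expansion of the gradient proves the first formula. The second follows from
$$\Psi_w-\Psi_0=\Sigma_0^{-1}\psi(h)+(\Sigma_w^{-1}-\Sigma_0^{-1})\psi(a_w).$$

*Part (2).* Consider a partition into intervals $I_j=(t_{j-1},t_j]$, $1\le j\le k$. Let $\bar a_{w,j}$ be the mean of $a_w$ on $I_j$, with $\bar a_{w,0}=1$ and $\bar a_{w,k+1}=0$. Put
$$\bar h_j=\bar a_{w,j}-\bar a_{w_0,j},\qquad d_j=\bar a_{w_0,j-1}-\bar a_{w_0,j+1},\qquad c_j=d_j+|\bar h_{j-1}|+|\bar h_{j+1}|.$$
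On $I_j$, a monotone function lies between its two neighbouring means. So on $I_j$ we have $|h|\le c_j$, and the variation of $h$ is at most $2c_j$. For any right-continuous $U$ of bounded variation, integration by parts gives
$$\Big|\int h\,dU\Big|\le3\sum_jc_j\sup_{x\in I_j}|U(x)-U(t_{j-1})|.\tag{6.4}$$
Also $\sum d_j\le2$ and $\sum|I_j|\bar h_j^2\le\|h\|^2$.

Observations with $L>n^{1/p}$ contribute at most $C(P_n+P)\{L^2I(L>n^{1/p})\}$ to the quantity in part (2). This has expectation at most $C\rho_n$, and we include it in $R_1$.

For the remaining observations, define the atomless measure
$$m(I)=E[L^5\Lambda(I);\,L\le n^{1/p}].$$
Its total mass is at most $\bar m=Cn^2\rho_n^3$. There is a partition such that
$$|I_j|\,m(I_j)\le2\bar m\rho_n,\qquad \sum_j|I_j|^{-1}\le3/\rho_n.\tag{6.5}$$

To construct it, set aside the last interval, of length $\rho_n$. Starting from zero, cut off intervals with $|I|m(I)=\bar m\rho_n$ for as long as possible. Their reciprocal lengths equal $m(I)/(\bar m\rho_n)$, and so sum to at most $1/\rho_n$. Keep the leftover interval if its length is at least $\rho_n$. Otherwise join it to the interval set aside.

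Let
$$M_j=\sup_{x\in I_j,\,y}\big|(P_n-P)\{(\psi_x-\psi_{t_{j-1}})(1,\psi_y')\,I(L\le n^{1/p})\}\big|.$$
By (6.3), Cauchy–Schwarz and (6.5),
$$EM_j^2\le\frac CnE[L^2\Lambda(I_j)^2;\,L\le n^{1/p}]\le\frac Cn\{|I_j|\,m(I_j)\}^{1/2}\le C\rho_n^2.$$
By (6.4), the truncated contribution is at most
$$C\sum_jd_jM_j+C\|h\|\Big\{\sum_j(M_{j-1}^2+M_{j+1}^2)/|I_j|\Big\}^{1/2},$$
where $M_0=M_{k+1}=0$. The first sum and the expression in braces both have expectation at most $C\rho_n$. This proves part (2).

*Part (3).* The mean value theorem gives
$$\hat J(w_0,\hat\theta(w))-\hat J(w_0,\hat\theta(w_0))=2e_n(w)'\beta_n(w).$$
The estimated process $\hat\psi$ and its derivative in $\theta$ are bounded by $O_P(1)L$. They differ from their population versions at $\theta_0$ by $o_P(1)L$. Hence $e_n(w)=O_P(1)$, and for fixed $P$ the law of large numbers gives $e_n(w)\to e_0$ uniformly in $w$.

It remains to compare $w$ and $w_0$ at the common value $\theta=\hat\theta(w)$. Uniformly, this value is within $O_P(n^{-1/2})$ of $\theta_0$. The errors in $\hat G$, in $\hat\eta$ (by integration by parts), and in the averages that enter (6.2) have the same order. Consequently
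$$|d(\hat\psi-\psi)|\le O_P(n^{-1/2})\,d\Lambda,\qquad \hat\Sigma_w-\Sigma_w=O_P(n^{-1/2}),$$
$$\hat\Sigma_w^{-2}-\hat\Sigma_{w_0}^{-2}=\Sigma_w^{-2}-\Sigma_0^{-2}+O_P(n^{-1/2})\|h\|.$$

Centring changes $\hat\Delta_w$ by $O_P(n^{-1})$. Since $|h|$ has uniformly bounded variation, $P_n[L\int|h|\,d\Lambda]\le C\|h\|+O_P(\epsilon_n)$. Thus $\hat\Delta_{w_0}=\Delta_{w_0}+O_P(\epsilon_n)$ and
$$\hat\Delta_w-\hat\Delta_{w_0}=\Delta_w-\Delta_{w_0}+\Omega_n(w)+O_P(n^{-1/2})(\|h\|+\epsilon_n).$$
Insert these formulas into the difference of the two criteria, which is
$$\operatorname{tr}\{\hat\Sigma_w^{-2}(\hat\Delta_w-\hat\Delta_{w_0})\}+\operatorname{tr}\{(\hat\Sigma_w^{-2}-\hat\Sigma_{w_0}^{-2})\hat\Delta_{w_0}\}.$$
Since $|\Delta_w-\Delta_{w_0}|+|\Sigma_w-\Sigma_0|\le C\|h\|$ and $\Omega_n=O_P(\epsilon_n)$, part (3) follows. ∎

### 6.3 Auxiliary results for Theorem 4

The assumptions of Theorem 4 are in force. Assumption 4(b) gives
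$$E\{L\Lambda(I)\}^2+E\{L\Lambda(I)\}^4\le C|I|\quad\text{for every interval }I.\tag{6.6}$$

**Lemma 6.** *For each fixed $R$, $\sup_{\|h\|\le Rn^{-1/3}}|(P_n-P)\psi(h)^{\otimes2}|=o_P(n^{-2/3})$.*

**Proof.** Cut $(\tau_0,1]$ into $k=\lceil n^{2/5}\rceil$ equal intervals, and apply (6.4) in both variables. This gives the bound $9\sum_{j,l}c_jc_lM_{jl}$, where
$$M_{jl}=\sup_{x\in I_j,\,y\in I_l}|(P_n-P)(\psi_x-\psi_{t_{j-1}})(\psi_y-\psi_{t_{l-1}})'|.$$
By (6.3) and (6.6), $\sum_lEM_{jl}^2\le C/(nk)$ for every $j$. Since $f$ is bounded,
$$\sum_{1<j<k}c_j^2\le C(k^{-1}+k\|h\|^2)=O(n^{-4/15}).$$
Also $c_1,c_k\le C$. By Cauchy–Schwarz, the terms with two interior indices contribute $O_P(n^{-23/30})$. The others contribute $O_P(n^{-7/10})$. ∎

**Lemma 7.** *For each $e$, the criterion $F_e$ has a minimizer $w_e\in\mathcal W$, and*
$$F_e(w)\ge F_e(w_e)+\int q(h-h_e)^2\qquad(w\in\mathcal W).\tag{6.7}$$
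*Moreover, $n^{2/3}F_e(w_e)\to\mathcal V(e)$ in probability, with $\mathcal V$ defined in (3.11). Finally, $\|h_e\|=O_P(n^{-1/3})$, and $\|\mathcal Kh_e\|=o_P(n^{-1/3})$ for every compact operator $\mathcal K$.*

**Proof.** For $0<u<1$, let $x_w(u)=\sup\{s:a_w(s)\ge u\}$, and write $x_0=x_{w_0}$. The measure $w$ is the image of Lebesgue measure under $x_w$. Fubini's theorem gives $F_e(w)=\int_0^1\varphi_u(x_w(u))\,du$, where
$$\varphi_u(x)=2\int_{x_0(u)}^xq(s)\{u-a_0(s)\}\,ds+2\{\mathbb Z_e(x)-\mathbb Z_e(x_0(u))\}.$$

Let $x_e(u)$ be the smallest minimizer of $\varphi_u$ on $[\tau_0,1]$. For $u'>u$, the difference $\varphi_{u'}-\varphi_u$ is strictly increasing. So $x_e$ is nonincreasing, and its image measure $w_e$ minimizes $F_e$. The first-order condition on the convex set $\mathcal W$ gives (6.7).

*Tails at one level.* Put
$$X_n(u)=n^{1/3}\{x_e(u)-x_0(u)\},\qquad V_n(u)=n^{2/3}\min\varphi_u.$$
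The first term of $\varphi_u(x)$ is at least $c\{x-x_0(u)\}^2$. By (6.3) and (6.6), the supremum of the absolute value of the second term over $|x-x_0(u)|\le r$ has second moment at most $Cr/n$.

Chebyshev's inequality on dyadic shells gives $P(|X_n(u)|>y)\le Cy^{-3}$. Applying it once more on $|x-x_0(u)|\le yn^{-1/3}$ gives $P(|V_n(u)|>y^2)\le Cy^{-3}$. Both families are thus uniformly integrable, uniformly in $u$.

*Limits at one and two levels.* Suppose that $u$ is interior to the range of levels of an atom. The first term of $\varphi_u$ then grows linearly away from $x_0(u)$. The same shell argument shows that $X_n(u)$ and $V_n(u)$ tend to zero in probability.

For almost every other $u$, the point $t=x_0(u)$ lies in $(\tau_0,1)$ and is a Lebesgue point of $\sigma_e^2$. Put $\Xi=(\Psi_0+e)'\Sigma_0^{-1}\psi$. For intervals $I,I'$ of length at most $r$, its increments satisfy
$$\operatorname{Cov}\{\Xi(I),\Xi(I')\}=\int_{I\cap I'}\sigma_e^2+O(r^{3/2}).\tag{6.8}$$
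Indeed, the integral is the contribution of pairs of identical events. Since $P\{N(I\cup I')\ge2\}\le Cr^2$, pairs of distinct events contribute $O(r^{3/2})$, by Cauchy–Schwarz and (6.6). The means and the absolutely continuous parts contribute $O(r^2)$.

We apply the central limit theorem for classes that change with $n$ (van der Vaart and Wellner, 1996, Theorem 2.11.22). Besides convergence of covariances, it requires a uniform entropy bound, equicontinuity in $L^2$, and envelopes that are bounded in $L^2$ and satisfy Lindeberg's condition.

Take the functions $n^{1/6}\{\Xi(t+n^{-1/3}y)-\Xi(t)\}$, with $y$ in a compact set. The entropy bound was noted in Section 6.2. By (6.6), their increments have second moment at most $C|y-y'|$. Their envelopes have second moment $O(1)$ and fourth moment $O(n^{1/3})$. Hence, weakly on compact sets,
$$n^{2/3}\varphi_u(t+n^{-1/3}y)\Longrightarrow q(t)f(t)y^2+2\sigma_e(t)W(y).$$
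By (6.8), the convergence is joint at two distinct points $t$, with independent limits.

The limit has an almost surely unique minimizer (Kim and Pollard, 1990). Together with the tail bounds, this shows that $(X_n(u),V_n(u))$ converges to its minimizer and its minimum. The minimizer has a symmetric law. By Brownian scaling, the minimum has mean $-\frac32\kappa\,\sigma_e^{4/3}(qf)^{-1/3}$.

*Integration over levels.* Truncate $V_n$ at a fixed height. Pairwise asymptotic independence and dominated convergence show that the variance of its integral tends to zero. Uniform integrability then removes the truncation. Since $|du|=f(t)\,dt$ between the atoms,
$$n^{2/3}F_e(w_e)=\int_0^1V_n(u)\,du\xrightarrow{P}\mathcal V(e).$$
Taking $w=w_0$ in (6.7) now gives $\|h_e\|=O_P(n^{-1/3})$.

For continuous $g$, the same argument and the symmetry of the limiting minimizer give
$$n^{1/3}\int gh_e=\int_0^1g(x_0(u))X_n(u)\,du+o_P(1)=o_P(1).$$
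Every compact operator is a norm limit of finite-rank operators with continuous kernels. This proves the last assertion. ∎

## References

Altonji, J. G. and Segal, L. M. (1996). Small-sample bias in GMM estimation of covariance structures. *J. Bus. Econom. Statist.* 14.

Arai, Y., Otsu, T. and Xu, M. (2024). GLS under monotone heteroskedasticity. *J. Econometrics* 246.

Bouaziz, O., Geffray, S. and Lopez, O. (2015). Semiparametric inference for the recurrent events process by means of a single-index model. *Statistics* 49. arXiv:1005.4553.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24.

Carroll, R. J. and Härdle, W. (1989). Second order effects in semiparametric weighted least squares regression. *Statistics* 20.

Dalalyan, A. S., Golubev, G. K. and Tsybakov, A. B. (2006). Penalized maximum likelihood and semiparametric second-order efficiency. *Ann. Statist.* 34.

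Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Golubev, G. and Härdle, W. (2000). Second order minimax estimation in partial linear models. *Math. Methods Statist.* 9.

Groeneboom, P. (1985). Estimating a monotone density. *Proc. Berkeley Conference in Honor of J. Neyman and J. Kiefer*, Vol. II.

Han, Q. and Wellner, J. A. (2019). Convergence rates of least squares regression estimators with heavy-tailed errors. *Ann. Statist.* 47.

Janson, S., Louchard, G. and Martin-Löf, A. (2010). The maximum of Brownian motion with parabolic drift. *Electron. J. Probab.* 15.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* 18.

Linton, O. (1996). Second order approximation in a linear regression with heteroskedasticity of unknown form. *Econometric Rev.* 15.

Newey, W. K. and Smith, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica* 72.

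Nolan, D. and Pollard, D. (1987). U-processes: rates of convergence. *Ann. Statist.* 15.

Rubin, D. B. and van der Laan, M. J. (2008). Empirical efficiency maximization: improved locally efficient covariate adjustment in randomized experiments and survival analysis. *Int. J. Biostat.* 4.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

Young, E. H. and Shah, R. D. (2024). Sandwich boosting for accurate estimation in partially linear models for grouped data. *J. R. Stat. Soc. Ser. B* 86.
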